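# Hidden Strong Convexity in Multi-Task Bilevel Learning with a Convex Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization is well understood when the lower level is strongly convex. Under convexity alone, lower-level solutions can jump and hyper-gradients need not exist. Zhang et al. (2026) therefore treat multi-task bilevel learning (MTBL) as an equality constrained problem satisfying the linear independence constraint qualification (LICQ). We prove that uniform LICQ is *equivalent* to lower-level strong convexity after an explicit, global, bi-Lipschitz change of the upper-level variable. More generally, a possibly nonsmooth convex lower level has Lipschitz-stable Pareto fronts exactly when this change makes it strongly convex. We then show that hidden strong convexity is typical. For a fixed number of upper-level variables, a small random linear perturbation of any sufficiently smooth convex lower level gives LICQ with a constant that is inverse polynomial in the lower-level dimension. This fails for general equality constraints. Finally, we obtain a first-order algorithm that approximates the entire global Pareto front, at a cost logarithmic in the required distance to exact feasibility.

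## 1 Introduction

**1) Background and Motivation:** Data weighting and meta-learning evaluate one trained model on several criteria. They lead to problems of the form

$$
\min_{x\in\mathbb R^p,\;y\in\mathbb R^q}F(x,y)=[f_1(x,y),\dots,f_S(x,y)]^\top\quad\text{s.t.}\quad y\in\arg\min_w\{g(x,w)+r(w)\}, \tag{MTBL}
$$

where $r$ is a convex regularizer or the indicator of a convex set. Under lower-level strong convexity (LLSC), $y$ is a Lipschitz function of $x$, and (MTBL) is an unconstrained problem in $p$ variables. Under lower-level general convexity (LLGC), this description fails. For example, the minimizer of $xy$ over $y\in[-1,1]$ jumps across the whole interval at $x=0$.

For $r=0$, Zhang et al. (2026) replace the lower level by the constraint $\nabla_yg(x,y)=0$ and solve the resulting equality constrained multi-objective (ECMO) problem. Their convergence proof uses the uniform LICQ bound

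$$
\sigma_{\min}\big([\nabla^2_{yx}g,\ \nabla^2_{yy}g]\big)\ge\sigma>0. \tag{1}
$$

Their example $xy+y^4/4$ shows that (1) does not imply LLSC. Three questions remain. How much larger is this class than the LLSC class? Why should a given lower level satisfy (1) with a usable constant? Can one compute the Pareto front itself, beyond stationary points?

**2) Overview of Our Approach:** We keep $y$ and replace $x$ by

$$
u=x-\tfrac1{2L}\nabla_xg(x,y),
$$

where $L$ is the smoothness constant of $g$. Because $u$ depends on $y$, a jump at one value of $x$ can become a continuous motion in $u$. The transformed problem is again a bilevel problem, and its lower level is a partial Legendre transform of the original one. Our contributions are as follows.

- **Regularity is hidden strong convexity.** Uniform LICQ, metric regularity, and Lipschitz stability of Pareto fronts are each equivalent to LLSC in the new variable (Theorem 1). A joint error bound is equivalent to the Polyak–Łojasiewicz (PL) condition in the new variable (Theorem 2). A local version covers coupled constraints (Theorem 3). These results hold in all dimensions.
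- **Hidden strong convexity is typical.** After a Gaussian perturbation of scale $\delta$, LICQ holds on bounded parts of the feasible set with constant $(c_p\delta/q)^{O(p)}$ (Theorem 4). Without convexity, the constant can be $2^{-\Omega(q)}$ for every small perturbation.
- **The global front is computable.** Under LICQ, $O(\epsilon^{-p}\log(1/\xi))$ lower-level gradients give an $\epsilon$-approximation of the entire Pareto front by points within distance $\xi$ of the feasible set (Theorem 5). For fixed $p$, the cost on randomly perturbed problems is polynomial in $q$, with no constraint qualification assumed.

Section 2 reviews earlier work. Sections 3 and 4 give the structural results, and Section 5 applies them to MTBL. Proofs are in the appendix.

## 2 Related Work

**1) Bilevel Optimization beyond LLSC:** Hyper-gradient methods for one task (Ghadimi & Wang, 2018; Ji et al., 2021) and for several tasks (Fernando et al., 2023) assume LLSC. Chen et al. (2024) prove hardness results under LLGC. Positive results for the hyper-objective usually assume growth in $y$ at *fixed* $x$, or assume that the hyper-objective is Lipschitz (Chen et al., 2024; Wu et al., 2026; Yang et al., 2026). These assumptions exclude the jump above. Solla & Royset (2026) allow jumps by regularizing the lower level. Our transformation instead preserves the problem exactly. The implication from LLSC to LICQ is standard (see Gu et al., 2026), and Theorem 1 supplies a converse.

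**2) Changes of Variables and Variational Analysis:** Our coordinates combine the parametrization of Minty (1962) with the partial conjugation of saddle functions (Rockafellar, 1970). The Schur complement in Lemma 1 appears in minimax optimization as interaction dominance (Grimmer et al., 2023). Without an upper-level variable, metric regularity and strong regularity are known to coincide for monotone maps (Dontchev & Rockafellar, 2014). With an upper-level variable, joint regularity does not even imply unique solutions. To our knowledge, it has not been observed that a change of that variable restores the equivalence.

**3) Genericity and Quantitative Sard Theorems:** Sard's theorem gives LICQ for almost every linear perturbation, but gives no constant. Jiang et al. (2026) show that standard lower-level regularity conditions are prevalent at almost every $x$, but not at every $x$. The quantitative theorem of Yomdin (1983) deteriorates rapidly with dimension. Lerario et al. (2024) treat infinite-dimensional domains with a fixed target, whereas our target dimension also grows. We combine Yomdin's theorem with a finite-dimensional reduction as in Smale (1965) and an isolation argument in the spirit of Mulmuley et al. (1987). The perturbation model follows smoothed analysis (Spielman & Teng, 2004).

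## 3 LLGC: Characterizing Regularity through a Change of Variables

### 3.1 Legendre Coordinates

Norms are Euclidean norms or the induced operator norms. We write $z=(x,y)$ and $h=\nabla_yg$.

**Assumption 1 (LLGC).** The function $r$ is proper, closed and convex, and the closure of its domain lies in an open convex set $Y$. On $\mathbb R^p\times Y$, the function $g$ is convex in $y$ and has an $L$-Lipschitz gradient.

The *smooth case* means $r=0$, $Y=\mathbb R^q$ and $g\in C^2$. For $g\in C^2$, put $J=[\nabla^2_{yx}g,\nabla^2_{yy}g]$ and $\sigma_{\min}(J)=\min_{\|\nu\|=1}\|J^\top\nu\|$.

Subtracting a *tilt* $\langle b,y\rangle$ from the lower level gives the feasible set

$$
\mathcal D_b=\{z:\ b\in h(z)+\partial r(y)\},\qquad \mathcal D:=\mathcal D_0.
$$

**Definition 1 (Legendre Coordinates).** Let

$$
U(z)=x-\tfrac1{2L}\nabla_xg(z),\qquad \Psi(z)=(U(z),y),
$$

$$
G(u,y)=\max_x\{g(x,y)-L\|x\|^2+2L\langle u,x\rangle\},\qquad \Gamma_u=G(u,\cdot)+r,
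$$

with $\Gamma_u=+\infty$ outside $Y$.

**Lemma 1.** *Under Assumption 1, the following hold.*

1. *$\Psi$ is a bijection of $\mathbb R^p\times Y$, and $\frac12\|z-z'\|\le\|\Psi(z)-\Psi(z')\|\le\frac32\|z-z'\|$.*
2. *$G$ is jointly convex, and $\nabla G(\Psi(z))=(2Lx,h(z))$.*
3. *$z\in\mathcal D_b$ if and only if $b\in\partial\Gamma_{U(z)}(y)$.*
4. *If $g\in C^2$, then $G\in C^2$, and every unit vector $\nu$ satisfies*

$$
\tfrac1{3L}\|J(z)^\top\nu\|^2\le\nu^\top\nabla^2_{yy}G(\Psi(z))\,\nu\le2\|J(z)^\top\nu\|.
$$

Thus (MTBL) is equivalent to

$$
\min_{u,y}F(\Psi^{-1}(u,y))\quad\text{s.t.}\quad y\in\arg\min\Gamma_u. \tag{2}
$$

The map $\Psi$ matches the feasible points and the local and global Pareto optima of the two problems. It depends on neither $F$ nor $r$.

### 3.2 Equivalence between Regularity and Strong Convexity

We compare the Pareto fronts of two tilted problems by the additive $\epsilon$-indicator

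$$
I_F(b',b)=\sup_{z\in\mathcal D_b}\ \inf_{z'\in\mathcal D_{b'}}\ \max_s\,[f_s(z')-f_s(z)].
$$

**Theorem 1 (Hidden Strong Convexity).** *Under Assumption 1, the following are equivalent.*

- *(a) **Metric regularity.** For some $\kappa$, $\operatorname{dist}(z,\mathcal D_{b'})\le\kappa\|b-b'\|$ for all $b,b'$ and $z\in\mathcal D_b$.*
- *(b) **Stable fronts.** For some $\kappa$, $I_F(b',b)\le\kappa\|b-b'\|$ for all $b,b'$ and all finite families $F$ of 1-Lipschitz tasks. It suffices to test linear tasks.*
- *(c) **LLSC in Legendre coordinates.** For some $\mu>0$, every $\Gamma_u$ is $\mu$-strongly convex.*

*In the smooth case they are also equivalent to:*

- *(d) **Uniform LICQ.** For some $\sigma>0$, condition (1) holds everywhere.*

*One may take $\mu=(2\kappa+6L\kappa^2)^{-1}$ from (a), and $\mu=\sigma^2/(3L)$ from (d). From (c), one may take $\kappa=2/\mu$ and $\sigma=\mu/2$.*

*When these conditions hold, $z^*(u):=\Psi^{-1}(u,\arg\min\Gamma_u)$ is a bijection from $\mathbb R^p$ onto $\mathcal D$, and*

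$$
\tfrac23\|u-u'\|\le\|z^*(u)-z^*(u')\|\le K\|u-u'\|,\qquad K=2+4L/\mu. \tag{3}
$$

For the jump example, $g=xy$, $L=1$, and $r$ is the indicator of $[-1,1]$. Then $G=(y+2u)^2/4$, and the lower-level solution is the projection of $-2u$ onto $[-1,1]$.

*Remark 1.* Part (b) limits how far LLSC can be relaxed. If a bias in the lower-level gradient causes at most a proportional error in every Pareto front, then the problem is already an LLSC problem in the coordinates $(u,y)$.

*Remark 2.* Joint smoothness of $g$ is standard under LLSC, but Zhang et al. (2026) bound only the first two derivatives of $h$. For $g\in C^3$, the equivalent lower level $g(x,y)-g(x,0)=\int_0^1\langle h(x,ty),y\rangle\,dt$ then has a bounded Hessian on $\mathbb R^p\times Y$ for every ball $Y$. Lemma 1(4) therefore gives hidden strong convexity on every such ball in their setting.

### 3.3 Weaker Qualifications and Coupled Constraints

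An error bound is weaker than LICQ and permits redundant lower-level parameters.

**Theorem 2 (Hidden PL Condition).** *Let Assumption 1 hold, with $\mathcal D\ne\emptyset$.*

1. *There is $\kappa$ such that $\operatorname{dist}(z,\mathcal D)\le\kappa\|b\|$ for all $b$ and $z\in\mathcal D_b$ if and only if there is $\mu>0$ such that*
$$
\Gamma_u(y)-\inf\Gamma_u\le\|b\|^2/(2\mu)\quad\text{for all }u,y\text{ and }b\in\partial\Gamma_u(y).
$$
2. *Suppose $\operatorname{dist}(z,\mathcal D)\le\kappa\|b\|^\alpha$ for $\|b\|\le1$ and $z\in\mathcal D_b$, where $\frac12<\alpha\le1$. Then $u\mapsto\arg\min\Gamma_u$ has nonempty values and is locally Hölder of order $2-1/\alpha$ in Hausdorff distance.*
3. *The threshold $\frac12$ is sharp. For some instance with $\alpha=\frac12$, no homeomorphism $(x,y)\mapsto(\tilde U(x,y),y)$ of $\mathbb R^p\times Y$ sends $\mathcal D$ to the graph of a Hausdorff-continuous map with nonempty convex values.*

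Now let the lower level have $C^2$ constraints $c(x,y)\le0$ that are convex in $y$. Its KKT system, in the primal-dual variable $w$, has the form

$$
0\in\Xi(x,w):=\Theta(x,w)+A(w).
$$

Here $\Theta$ is $C^1$, $A$ is maximal monotone, and $\nabla_w\Theta$ has a positive semidefinite symmetric part at solutions. Monotone games have the same form.

A map $\Xi$ is *metrically regular* at a zero $\bar z$ if $\operatorname{dist}(z,\Xi^{-1}(b))\le\kappa\operatorname{dist}(b,\Xi(z))$ for $(z,b)$ near $(\bar z,0)$. It is *strongly regular* there if its inverse is locally a single-valued Lipschitz function, defined on a neighborhood of $0$.

**Theorem 3 (Coupled Constraints).** *Let $(\bar x,\bar w)$ solve a system of the above form, and put $B=\nabla_x\Theta(\bar x,\bar w)$. Then $\Xi$ is metrically regular at $(\bar x,\bar w)$ if and only if $w\mapsto\Xi(\bar x+B^\top(w-\bar w),w)$ is strongly regular at $\bar w$.*

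In this case, Robinson's implicit function theorem (Dontchev & Rockafellar, 2014) makes the nearby solutions a Lipschitz function of $u=x-B^\top(w-\bar w)$.

## 4 Hidden Strong Convexity after a Random Tilt

No tilt makes $xy+\psi(y)$ strongly convex in $y$ if $\psi$ is flat on an interval. The tilt only moves the jump. In Legendre coordinates, a random tilt does give positive curvature at every feasible point.

**Assumption 2 (Smoothness).** We are in the smooth case with $L=1$, $p\ge1$ and $g\in C^{2p+3}$, and $\|\nabla^jg\|\le1$ for $2\le j\le2p+3$.

The bound $1$ is a normalization, obtained by scaling $g$.

**Definition 2.** A smooth lower level is *$\sigma$-regular within radius $R$* if $\max\{\|h(z)\|,\sigma_{\min}(J(z))\}\ge\sigma$ whenever $\|z\|\le R$.

This requires (1) only at nearly feasible points of a ball.

**Theorem 4 (A Sard Theorem Polynomial in $q$).** *For each $p$ there is $c_p>0$ with the following property. Let Assumptions 1 and 2 hold, let $R\ge1$ and $\delta,\beta\in(0,1]$, and draw $b\sim\mathcal N(0,\delta^2I_q)$. With probability at least $1-\beta$, the lower level $g(x,y)-\langle b,y\rangle$ is $\sigma$-regular within radius $R$, where*

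$$
\sigma=\Big(\frac{c_p\,\beta\,\delta}{q^3R^2}\Big)^{1000p}.
$$

*On this event, $\nabla^2_{yy}G(\Psi(z))\succeq\frac{\sigma^2}{3}I$ at every $z\in\mathcal D_b$ with $\|z\|\le R$.*

The proof uses the noise in two parts. By convexity, the first part confines all nearly feasible points to polynomially many small balls, each with only $O(p)$ flat directions. The second part avoids the near-critical values of a map in $O(p)$ variables on each ball.

We have not optimized the constant $1000$. The next result shows that the exponent must grow linearly in $p$ and that convexity is needed.

**Proposition 1.**

1. *For every $p$ and $R\ge9$, some $g$ with $q=1$ satisfies Assumptions 1 and 2 and has the following property. For every $|b|\le c'_p$, there is $z\in\mathcal D_b$ with $\|z\|\le R$ and $\sigma_{\min}(J(z))\le C_pR^{-p/2}$.*
2. *For $p=1$ and every $q$, some nonconvex $g$ satisfies the derivative bounds of Assumption 2 and has the following property. For every $\|b\|\le c$, there is $z$ with $\|z\|\le9$, $h(z)=b$ and $\sigma_{\min}(J(z))\le2^{1-q/2}$. Here $c>0$ is absolute.*

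Part 2 separates MTBL from general ECMO problems, whose constraints can remain exponentially ill-conditioned under every small tilt.

## 5 Returning to MTBL in Legendre Coordinates

### 5.1 Hyper-Gradients and Pareto Stationarity

**Corollary 1.** *In the smooth case, let Assumption 1 and uniform LICQ hold, and let $F\in C^1$. Then (MTBL) is equivalent to the unconstrained minimization of the $C^1$ map $\Phi=F\circ z^*$ on $\mathbb R^p$. For $a\in\mathbb R^S$ and $z=z^*(u)$,*

$$
\tfrac23\,e\le\Big\|\sum_sa_s\nabla\Phi_s(u)\Big\|\le Ke,\qquad e:=\min_\nu\Big\|\sum_sa_s\nabla f_s(z)+J(z)^\top\nu\Big\|.
$$

*If $f_s$, $\nabla f_s$ and $\nabla^2g$ are Lipschitz, so are $f_s\circ\Psi^{-1}$, its gradient, $\nabla G$ and $\nabla^2G$.*

Hence the stationarity term in the KKT metric of Zhang et al. (2026), with its best multiplier, is a hyper-gradient norm up to constants. Problem (2) satisfies the usual LLSC assumptions, so deterministic LLSC methods apply to it for every $p$. The map $\Psi^{-1}$ is computed by a contraction with factor $\frac12$.

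### 5.2 The Legendre-Sweep Algorithm

A grid in $x$ can miss entire pieces of the feasible set. A grid in $u$ covers it. For $L=1$, the feasible point with coordinate $u$ is a zero of the monotone operator

$$
W_u(z)=\big(2(x-u)-\nabla_xg(z),\ \nabla_yg(z)\big).
$$

We find this zero by the extragradient method (Korpelevich, 1976).

> **Algorithm 1: Legendre-Sweep**
>
> **Input:** $R\ge1$ and $0<\xi\le\epsilon\le\sigma\le1$. Set $\mu=\sigma^2/3$, $\mu'=\mu\sigma/(8R)$ and $T=\lceil2400\,\mu'^{-2}\log(16R/(\mu\xi))\rceil$.
>
> 1. Choose a $(\mu\epsilon/24)$-net of the ball of radius $2R$ around $U(0)$, with at most $(144R/(\mu\epsilon))^p$ points.
> 2. For each $u$ in the net, start from $z_0=0$ and take $T$ steps $z_{t+1}=z_t-\frac16W_u\big(z_t-\frac16W_u(z_t)\big)$.
> 3. Keep $z_T$ if $\|z_T\|\le R+1$ and $\|h(z_T)\|\le\mu\xi/8$.
> 4. Evaluate $F$ at the kept points and return the nondominated ones.

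### 5.3 Theoretical Guarantees

**Theorem 5 (The Global Pareto Front).** *In the smooth case, let Assumption 1 hold with $L=1$. Suppose that the lower level is $\sigma$-regular within radius $R+2$ and that every $f_s$ is 1-Lipschitz. The output $\mathcal A$ of Algorithm 1 satisfies:*

1. ***Feasibility.** Every point of $\mathcal A$ is within distance $\xi$ of $\mathcal D$.*
2. ***Coverage.** For every $z^\circ\in\mathcal D$ with $\|z^\circ\|\le R$, some $z\in\mathcal A$ has $f_s(z)\le f_s(z^\circ)+\epsilon$ for all $s$.*

*The number of evaluations of $\nabla g$ is at most*

$$
\Big(\frac{432R}{\sigma^2\epsilon}\Big)^{p}\cdot O\Big(\frac{R^2}{\sigma^6}\log\frac{2R}{\sigma\xi}\Big),
$$

*independently of $q$ and $S$.*

Coverage means that $\mathcal A$ comes within $\epsilon$ of the best weighted Chebyshev value over the ball for every preference in the simplex. The exponent of $\epsilon$ is optimal for $S\ge p+1$. Indeed, for $g=\frac12\|y\|^2$ and $F=(x_1,\dots,x_p,-p^{-1/2}\sum_ix_i)$, one output point covers only a set of diameter $O_p(\epsilon)$.

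Applying Theorem 4 with radius $R+2$, and capping the tolerances at $\sigma$, gives the following.

**Corollary 2.** *Under Assumptions 1 and 2, with 1-Lipschitz tasks, both guarantees hold for the randomly tilted problem with probability at least $1-\beta$. The cost is $(C_pqR/(\beta\delta))^{O(p^2)}\epsilon^{-p}\log(2/\xi)$ gradient evaluations.*

The guarantees concern the tilted problem, and $\epsilon$ and $\xi$ may be arbitrarily small compared with $\delta$. Small $p$ and large $q$ is the regime of dataset weighting: the corresponding experiments of Zhang et al. (2026) use two or three weights.

## 6 Concluding Remarks

A convex lower level that satisfies uniform LICQ, or has uniformly stable Pareto fronts, is strongly convex after an explicit change of the upper-level variable. For fixed $p$, a random tilt produces this curvature with an inverse-polynomial modulus, which makes the global front computable.

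These results concern the optimistic formulation. The polynomial in Theorem 4 has a large degree, and the result for coupled constraints is local. Reducing that degree and finding global coordinates for coupled constraints remain open.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 1

**1)** The map $z-\Psi(z)$ is $\frac12$-Lipschitz, which gives both bounds. For fixed $(u,y)$, the map $x\mapsto u+\nabla_xg(x,y)/(2L)$ is a $\frac12$-contraction of $\mathbb R^p$. Its fixed point is the unique solution of $U(x,y)=u$.

**2)** The expression maximized in $G$ is strongly concave in $x$, and its stationarity condition is $U(x,y)=u$. For each $x$ it is convex in $(u,y)$. Thus $G$ is convex, and $(2Lx,h(z))$ is a subgradient at $\Psi(z)$. This selection of subgradients is continuous, so it is the gradient.

**3)** By part 2, $\partial\Gamma_{U(z)}(y)=h(z)+\partial r(y)$.

**4)** Put $H=\nabla^2_{yy}g$ and $B=\nabla^2_{yx}g$. The map $\Psi$ is a $C^1$ diffeomorphism, so $G\in C^2$. Differentiating $2L(x-u)=\nabla_xg(x,y)$ at fixed $u$ gives

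$$
\nabla^2_{yy}G=H+B(2LI-\nabla^2_{xx}g)^{-1}B^\top.
$$

The inverse lies between $I/(3L)$ and $I/L$. The lower bound follows from $H\succeq H^2/L$ and $JJ^\top=BB^\top+H^2$. The upper bound follows from $\nu^\top H\nu\le\|H\nu\|$ and $\|B^\top\nu\|^2/L\le\|B^\top\nu\|$. ∎

### A.2 Proof of Theorem 1

The following inequality converts distances in $(x,y)$ into growth in $y$ at fixed $u$.

**Lemma 2.** *Let $z\in\mathcal D_b$, $u=U(z)$ and $d=\operatorname{dist}(z,\mathcal D_{b'})<\infty$. For every $w$,*

$$
\Gamma_u(w)\ge\Gamma_u(y)+\langle b',w-y\rangle-\|b-b'\|d-3Ld^2. \tag{4}
$$

*Proof.* Let $z'\in\mathcal D_{b'}$ and $u'=U(z')$. Joint convexity of $G+r$ gives

$$
\Gamma_u(w)\ge\Gamma_{u'}(y')+2L\langle x',u-u'\rangle+\langle b',w-y'\rangle, \tag{5}
$$

$$
\Gamma_{u'}(y')\ge\Gamma_u(y)+2L\langle x,u'-u\rangle+\langle b,y'-y\rangle.
$$

Combining the two,

$$
\Gamma_u(w)\ge\Gamma_u(y)+\langle b',w-y\rangle-\langle b-b',y-y'\rangle-2L\langle x-x',u-u'\rangle.
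$$

Now use $\|u-u'\|\le\frac32\|z-z'\|$ and let $\|z-z'\|\to d$. ∎

**(a) ⇒ (c).** Let $b\in\partial\Gamma_u(y)$, so that $\Psi^{-1}(u,y)\in\mathcal D_b$. With $1/(2\mu)=\kappa+3L\kappa^2$, inequality (4) gives

$$
\Gamma_u(w)\ge\Gamma_u(y)+\langle b',w-y\rangle-\tfrac1{2\mu}\|b'-b\|^2\quad\text{for all }w,b'.
$$

Choosing $b'=b+\mu(w-y)$ yields

$$
\Gamma_u(w)\ge\Gamma_u(y)+\langle b,w-y\rangle+\tfrac\mu2\|w-y\|^2.
$$

Hence $\partial\Gamma_u$ is $\mu$-strongly monotone. For a proper closed convex function, this is equivalent to $\mu$-strong convexity (Rockafellar & Wets, 1998, Chapter 12).

**(c) ⇒ (a).** Let $z\in\mathcal D_b$ and $u=U(z)$. The minimizer $y'$ of $\Gamma_u-\langle b',\cdot\rangle$ satisfies $\|y-y'\|\le\|b-b'\|/\mu$. So $\Psi^{-1}(u,y')\in\mathcal D_{b'}$ is within $2\|b-b'\|/\mu$ of $z$.

**(a) ⇔ (b).** The forward implication is immediate. Conversely, take $f_s(z)=\langle v_s,z\rangle$, where $\{v_s\}$ is an $\varepsilon$-net of the unit sphere. Then $\max_s[f_s(z')-f_s(z)]\ge(1-\varepsilon)\|z'-z\|$. Let $\varepsilon\to0$.

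**(c) ⇔ (d).** This follows from Lemma 1(4).

Finally, Lemma 1(3) shows that $z^*$ is a bijection onto $\mathcal D$. Since $\nabla_yG=h\circ\Psi^{-1}$ is $2L$-Lipschitz, the minimizer of $\Gamma_u$ is $(2L/\mu)$-Lipschitz in $u$. Lemma 1(1) then gives (3). ∎

### A.3 Proof of Theorem 2

We use a standard consequence of the Łojasiewicz inequality.

**Lemma 3.** *Let $\varphi$ be proper, closed and convex with $\inf\varphi=0$, and let $\gamma\in(0,1)$. Suppose $\|b\|\ge c\varphi(w)^\gamma$ whenever $b\in\partial\varphi(w)$ and $\varphi(w)\le\Delta$. If $\varphi(y)\le\Delta$, then*

$$
\operatorname{dist}(y,\arg\min\varphi)\le\frac{\varphi(y)^{1-\gamma}}{c(1-\gamma)}.
$$

*Proof.* Fix $0<a<c(1-\gamma)$, and let $\bar w$ minimize the closed coercive function $\varphi^{1-\gamma}+a\|\cdot-y\|$. Then $\varphi(\bar w)\le\Delta$ and $\|\bar w-y\|\le\varphi(y)^{1-\gamma}/a$.

Suppose $\varphi(\bar w)>0$. By concavity of $t^{1-\gamma}$ and the triangle inequality, $\bar w$ minimizes $\varphi+\frac a{1-\gamma}\varphi(\bar w)^\gamma\|\cdot-\bar w\|$. This gives a subgradient of norm less than $c\varphi(\bar w)^\gamma$, a contradiction. Hence $\varphi(\bar w)=0$. Let $a\uparrow c(1-\gamma)$. ∎

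**1)** The forward implication is (4) with $b'=0$. Conversely, let $z\in\mathcal D_b$ and $u=U(z)$. Lemma 3, with $\gamma=\frac12$ and $c=\sqrt{2\mu}$, gives $\operatorname{dist}(y,\arg\min\Gamma_u)\le\|b\|/\mu$. Thus $\operatorname{dist}(z,\mathcal D)\le2\|b\|/\mu$.

**2)** Since $\mathcal D\ne\emptyset$, (5) shows that each $\Gamma_u$ is bounded below. Put $\varphi_u=\Gamma_u-\inf\Gamma_u$ and $C=\kappa+3L\kappa^2$. By (4), $\varphi_u(y)\le C\|b\|^{2\alpha}$ for all $b\in\partial\varphi_u(y)$ with $\|b\|\le1$. So Lemma 3 applies with $\gamma=1/(2\alpha)$, $c=C^{-\gamma}$ and $\Delta=C$.

Let $y'$ minimize $\Gamma_{u'}$. Inequality (5) with $b'=0$, together with the $4L$-Lipschitz continuity of $\nabla_uG$, gives $\varphi_u(y')\le2L\|u-u'\|^2$. Whenever this is at most $C$, Lemma 3 yields

$$
\operatorname{dist}(y',\arg\min\Gamma_u)\le C'\|u-u'\|^{2-1/\alpha},
$$

where $C'$ depends only on $\kappa,L,\alpha$. Nonemptiness therefore propagates to every $u$ in steps of fixed length. Exchanging $u$ and $u'$ gives the Hausdorff bound.

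**3)** Let $g=y\sin^2x$, $Y=(-2,2)$, and let $r$ be the indicator of $[-1,1]$. Then

$$
\mathcal D=(\mathbb R\times\{-1\})\cup(\pi\mathbb Z\times[-1,1]).
$$

If $z\in\mathcal D_b$ and $y>-1$, then $b\ge\sin^2x$, so $\operatorname{dist}(z,\mathcal D)\le\frac\pi2|b|^{1/2}$.

The set $\mathcal D$ has empty interior. A continuous interval-valued map whose graph has empty interior is single-valued, so its graph is homeomorphic to a line. But removing $(0,-1)$ from $\mathcal D$ leaves three components. ∎

### A.4 Proof of Theorem 3

Both regularity properties are unchanged when a $C^1$ summand is replaced by its linearization (Dontchev & Rockafellar, 2014, Sections 3F–3G). After translating $(\bar x,\bar w)$ to the origin, we may assume $\Xi(x,w)=Bx+A_0(w)$ with $A_0$ maximal monotone. The second map in the theorem is then $P=BB^\top+A_0$, which is also maximal monotone.

**(⇐)** If $P$ is strongly regular, then $(u,w)\mapsto Bu+P(w)$ is metrically regular, by varying $w$ alone. This map is $\Xi$ after the invertible substitution $x=u+B^\top w$.

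**(⇒)** Take $b_i\in P(w_i)$ near the origin for $i=1,2$, with $d=w_2-w_1\ne0$. Let $e=d/\|d\|$, and take a small $t>2\|b_2-b_1\|$. Since $b_1\in\Xi(B^\top w_1,w_1)$, there is $(d_x,d_w)$ of norm at most $\kappa t$ with

$$
b_1+te\in B(B^\top w_1+d_x)+A_0(w_1+d_w).
$$

Monotonicity of $A_0$ between $w_2$ and $w_1+d_w$ gives

$$
\langle b_2-b_1-te,\ d-d_w\rangle\ge\langle B^\top d-d_x,\ B^\top d-B^\top d_w\rangle\ge-\tfrac14\|d_x-B^\top d_w\|^2.
$$

The left side is at most $-\frac t2\|d\|+\frac32\kappa t^2$. Hence $\|d\|\le Ct$, with $C=3\kappa+\frac12(1+\|B\|)^2\kappa^2$. Letting $t$ decrease gives $\|w_2-w_1\|\le2C\|b_2-b_1\|$.

In particular, the convex set $P^{-1}(0)$ equals $\{0\}$. A maximal monotone map with a nonempty bounded value at a point is nonempty-valued and bounded near that point (Rockafellar & Wets, 1998, Chapter 12). Since the graph is closed, $P^{-1}(b)$ is nonempty and tends to $\{0\}$ as $b\to0$. The preceding estimate makes it single-valued and Lipschitz near $0$. ∎

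## B Proofs of Section 4

### B.1 Two Auxiliary Lemmas

**Lemma 4 (Isolation).** *Let $\psi$ be continuous on the ball $\|y\|\le\bar R$ in $\mathbb R^q$. Let $\mathcal K(b)$ be the set of points where $\psi-\langle b,\cdot\rangle$ is within $\gamma$ of its minimum on this ball. For $b\sim\mathcal N(0,\delta^2I)$, $m\ge1$ and $0<\rho\le\bar R$,*

$$
\Pr[\mathcal K(b)\text{ contains an }m\text{-dimensional ball of radius }\rho]\le\Big(\frac{10q^3\bar R\gamma}{\rho^2\delta}\Big)^m.
$$

*Proof.* We may assume $m\le q$. Let the columns of $V$ be a basis for the directions of such a ball. Choose $m$ rows $I$ maximizing $|\det V_I|$. By Cramer's rule, the entries of $VV_I^{-1}$ lie in $[-1,1]$, so its norm is at most $q$. Hence the projection of $\mathcal K(b)$ onto the coordinates $I$ contains a ball of radius $\rho'=\rho/q$.

Fix $I$ and the coordinates of $b$ outside $I$. Suppose two distinct such vectors $b,b'$ have projected balls with centers $c,c'$ satisfying $\|c-c'\|\le\rho'$. Put $e=(b_I-b'_I)/\|b-b'\|$. Choose $y\in\mathcal K(b)$ and $y'\in\mathcal K(b')$ with $y_I=c-\rho'e$ and $y'_I=c'+\rho'e$. Adding their near-optimality inequalities gives

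$$
-2\gamma\le\langle b-b',y-y'\rangle\le-\rho'\|b-b'\|.
$$

The possible centers are covered by $(5\bar R/\rho')^m$ balls of radius $\rho'/2$. The relevant values of $b_I$ therefore lie in that many sets of diameter at most $2\gamma/\rho'$. Each has Gaussian measure at most $(2\gamma/(\rho'\delta))^m$. Sum over the at most $q^m$ choices of $I$. ∎

**Lemma 5 (Near-Critical Values).** *Let $k=2p+2$. Let $\phi$ be a $C^k$ map from the unit ball of $\mathbb R^{p+n}$ to $\mathbb R^n$, with derivatives of orders $1,\dots,k$ bounded by $1$. For $0<t\le1$, the $t$-neighborhood of $\{\phi(v):\sigma_{\min}(D\phi(v))\le t\}$ has volume at most $C(p,n)\sqrt t$.*

*Proof.* We use the following theorem of Yomdin (1983); see also Yomdin & Comte (2004, Chapter 9). Let $\lambda_0=1$ and $\lambda_1\ge\dots\ge\lambda_n$. Consider the points where the $i$-th largest singular value of $D\phi$ is at most $\lambda_i$ for every $i$. Their image is covered by

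$$
C(p,n,k)\sum_{i=0}^n\lambda_0\cdots\lambda_i\;t^{-i-(p+n-i)/k}
$$

balls of radius $t$. Take $\lambda_1=\dots=\lambda_{n-1}=1$ and $\lambda_n=t$. The volume in question is at most a constant times

$$
t^{1-p/k}+\sum_{j=1}^nt^{j-(p+j)/k}.
$$

Every exponent is at least $\frac12$. ∎

### B.2 Proof of Theorem 4

Below, $C_p$ denotes constants depending only on $p$, and $c_p$ is sufficiently small in terms of them. Set

$$
\theta=\frac{c_p\beta\delta}{q^3R^2},\quad m=17p+1,\quad\tau=\theta^2,\quad\ell=\theta^5,\quad\rho=\theta^7,\quad\eta=\theta^{16}.
$$

Thus $\sigma=\theta^{1000p}$. Write $b=b'+b''$, where $b'\sim\mathcal N(0,(\delta^2-\theta^{34})I)$ and $b''\sim\mathcal N(0,\theta^{34}I)$ are independent. Each coordinate of $b'$ has standard deviation at least $\delta/2$. Define

$$
N=\{z:\ \|z\|\le R,\ \|h(z)-b'\|\le\eta\}.
$$

Call $z$ *bad* if $\|z\|\le R$, $\|h(z)-b\|<\sigma$ and $\sigma_{\min}(J(z))<\sigma$. By Markov's inequality, $\Pr[\|b''\|>\eta/2]\le4q\theta^2\le\theta$. Outside this event, every bad point lies in $N$.

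**Step A: Few Balls and Few Flat Directions.** Choose an $\eta$-net $\{x_j\}$ of $\{\|x\|\le R\}$ with at most $(3R/\eta)^p\le\theta^{-17p}$ points. Let $\mathcal K_j$ be the convex set of $10R\eta$-minimizers of $g(x_j,\cdot)-\langle b',\cdot\rangle$ on $\|y\|\le2R$. By Lemma 4, the probability that some $\mathcal K_j$ contains an $m$-dimensional ball of radius $\rho$ is at most

$$
\theta^{-17p}\,(400q^3R^2\theta^2/\delta)^m\le\theta.
$$

Fix $b'$ outside this event.

If $z\in N$ and $\|x-x_j\|\le\eta$, then $\|h(x_j,y)-b'\|\le2\eta$. By convexity, $y$ is a $6R\eta$-minimizer, and so $y\in\mathcal K_j$. This has two consequences.

*(i) At each $z\in N$, fewer than $m$ eigenvalues of $\nabla^2_{yy}g(z)$ are at most $\tau$.*

Otherwise, move $y$ by at most $\rho$ in the span of $m$ corresponding eigenvectors. The function $g(x_j,\cdot)-\langle b',\cdot\rangle$ increases by at most

$$
2\eta\rho+\tfrac12(\tau+\eta)\rho^2+\tfrac16\rho^3\le4\eta.
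$$

So $\mathcal K_j$ would contain an excluded ball.

*(ii) The set $N$ is covered by at most $\theta^{-8m}$ balls of radius $\ell$ centered in $N$.*

By John's theorem, $\mathcal K_j$ contains an ellipsoid whose $q$-fold dilation about its center contains $\mathcal K_j$. Fewer than $m$ of its semiaxes have length at least $\rho$. Hence $\mathcal K_j$ lies within $q\rho\le\theta^6$ of an affine space of dimension less than $m$. It is therefore covered by $(6R/\theta^6)^m\le\theta^{-7m}$ balls of radius $2\theta^6$.

Taking all $j$ covers $N$ by $\theta^{-8m}$ balls of radius $3\theta^6$. Moving their centers into $N$ at most doubles the radius, which proves (ii).

**Step B: Reduction to $O(p)$ Variables.** Fix a center $z_0$ from (ii). Let $E$ be spanned by the eigenvectors of $\nabla^2_{yy}g(z_0)$ with eigenvalue at most $\tau$. Then $n:=\dim E<m$. Write

$$
z=z_0+(v,w),\qquad v\in\mathbb R^p\times E,\quad w\in E^\perp.
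$$

Subscripts $E$ and $\perp$ denote orthogonal components. Condition on $b''_\perp$, and suppose $\|b''_\perp\|\le\eta$.

On $\|z-z_0\|\le\tau/2$, we have $\partial_wh_\perp\succeq\frac\tau2I$. For $\|v\|<2\ell$,

$$
\|h_\perp(z_0+(v,0))-b_\perp\|\le2\ell+2\eta\le4\ell.
$$

For such $v$, the minimizer $w(v)$ of the tilted objective over $\|w\|\le\tau/4$ has norm at most $8\ell/\tau<\tau/4$, by strong convexity. It is interior, so $Z(v):=z_0+(v,w(v))$ satisfies

$$
h_\perp(Z(v))=b_\perp. \tag{6}
$$

By the implicit function theorem, $Z$ is $C^k$ with $k=2p+2$, and $\|DZ\|\le3/\tau$.

We claim that $\|D^jZ\|\le C_p\tau^{1-2j}$ for $1\le j\le k$. For $j\ge2$, differentiating (6) $j$ times expresses $(\partial_wh_\perp)D^jw$ as a sum of at most $C_p$ terms

$$
-D^ih_\perp[D^{j_1}Z,\dots,D^{j_i}Z],\qquad i\ge2,\quad j_1+\dots+j_i=j.
$$

By induction, each term has norm at most $C_p\tau^{i-2j}\le C_p\tau^{2-2j}$. Inverting $\partial_wh_\perp$ proves the claim. All estimates use operator norms, so no constant depends on $q$.

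Define $\phi(\zeta)=h_E(Z(\ell\zeta))$ for $\|\zeta\|\le1$. The chain rule gives

$$
\|D^j\phi\|\le C_p\ell^j\tau^{1-2j}=C_p\theta^{j+2}\le1\qquad(1\le j\le k).
$$

The map $\phi$ depends only on $b'$ and $b''_\perp$.

**Step C: Bad Points Give Near-Critical Values.** Suppose $z=z_0+(v,w)$ is bad and $\|z-z_0\|\le\ell$. Strong monotonicity in $w$ gives $\|z-Z(v)\|\le2\sigma/\tau$. Since $h$ and $J$ are 1-Lipschitz, setting $t=3\sigma/\tau$ gives

$$
\|\phi(v/\ell)-b_E\|\le t,\qquad\|J(Z(v))^\top\nu\|\le t\quad\text{for some unit }\nu.
$$

The $w$-block of the second inequality gives $\frac\tau2\|\nu_\perp\|\le t+\|\nu_E\|$. Since $t\le\tau/4$ and $\|\nu_\perp\|\ge1-\|\nu_E\|$, we obtain $\|\nu_E\|\ge\tau/8$. In particular, $n\ge1$.

By (6), $\nu_E^\top D\phi(v/\ell)=\ell\,\nu^\top J(Z(v))\,DZ(v)$. Therefore

$$
\sigma_{\min}(D\phi(v/\ell))\le24\ell t/\tau^2=24\theta t\le t.
$$

By Lemma 5, $b_E$ lies in a set of volume at most $C_p\sqrt t$ that is determined by $b'$ and $b''_\perp$. Given these two vectors, $b_E$ is Gaussian with density at most $\theta^{-17m}$.

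**Step D: Combination.** We sum over the centers and use $25m\le450p$. A bad point exists with probability at most

$$
2\theta+C_p\theta^{-25m}\sqrt t\le2\theta+C_p\theta^{50p-1}\le3\theta\le\beta.
$$

The curvature bound follows from Lemma 1(4). ∎

### B.3 Proof of Proposition 1

Let $\chi(v)$ be a fixed smooth function of $\|v\|^2$, equal to $1$ for $\|v\|\le1$ and to $0$ for $\|v\|\ge2$. Its derivative norms are bounded independently of the dimension.

In $\mathbb R^d$, choose a maximal 4-separated set $v_1,\dots,v_n$ in the ball of radius $R-1$. Then $n\ge((R-1)/4)^d$. Put $a_j=-\frac12+\frac{j-1}n$. For every $a\in[-\frac12,\frac12]$, some $j$ satisfies $0\le a-a_j\le1/n$.

**1)** Take $d=p$, and define

$$
\phi(x)=\sum_j\chi(x-v_j)\,(a_j+\|x-v_j\|^2),\qquad g(x,y)=\phi(x)\,y\,\chi(y)+\psi(y).
$$

Here $\psi$ is smooth, convex and zero near $0$. Choose $\psi''$ compactly supported and large enough on $1\le|y|\le2$ that $g$ is convex in $y$.

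Given $|b|\le\frac12$, choose $j$ and $x$ with $\|x-v_j\|^2=b-a_j\le1/n$. At $(x,0)$ we have $h=b$ and $\|J\|\le2n^{-1/2}$. Multiplying $g$ by a constant depending only on $p$ gives Assumption 2.

**2)** Take $d=q$ and $R=9$, so that $n\ge2^q$. Define

$$
g(x,y)=\sum_j\chi(y-v_j)P_j(y-v_j),\qquad P_j(w)=a_jw_1+\tfrac13w_1^3+\tfrac12\sum_{i\ge2}w_i^2.
$$

Given $\|b\|\le\frac12$, choose $j$ with $0\le b_1-a_j\le1/n$. Set $w_1=\sqrt{b_1-a_j}$ and $w_i=b_i$ for $i\ge2$. Then $\|w\|<1$. At $y=v_j+w$ we have $h=b$ and $\sigma_{\min}(J)\le2w_1\le2^{1-q/2}$. Multiply $g$ by a small absolute constant. ∎

## C Proofs of Section 5

### C.1 Proof of Corollary 1

The implicit function theorem shows that $z^*$ is $C^1$. By (3), the singular values of $Dz^*$ lie in $[\frac23,K]$. Its range lies in $\ker J$, and both spaces have dimension $p$, so they coincide.

The quantity $e$ is the norm of the projection of $\sum_sa_s\nabla f_s$ onto $\ker J$. The chain rule now gives both inequalities. If $\nabla^2g$ is Lipschitz, then $D\Psi^{-1}$ is bounded and Lipschitz. The last assertion follows from the chain rule and Lemma 1(2). ∎

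### C.2 Proof of Theorem 5

**Step A: A Feasibility Certificate.** Suppose $\|z\|\le R+1$ and $\|h(z)\|\le\mu\sigma/8$, and let $u=U(z)$. For $\|y'-y\|\le\sigma/4$, the point $\Psi^{-1}(u,y')$ is within $\sigma/2$ of $z$. It has norm at most $R+2$ and satisfies $\|h\|<\sigma$. By regularity and Lemma 1(4), $G(u,\cdot)$ is $\mu$-strongly convex on this ball of radius $\sigma/4$.

Its minimizer on the ball is within $\|h(z)\|/\mu\le\sigma/8$ of $y$. This minimizer is interior, so it is the unique global minimizer. The corresponding point $z^*(u)\in\mathcal D$ satisfies

$$
\|z-z^*(u)\|\le2\|h(z)\|/\mu. \tag{7}
$$

Applied to the kept points, (7) proves feasibility.

**Step B: The Net Reaches Every Feasible Point.** Let $z^\circ\in\mathcal D$ with $\|z^\circ\|\le R$, and put $\Delta=\mu\epsilon/24$. Since $\|U(z^\circ)-U(0)\|\le\frac32R$, some net point $u$ is within $\Delta$ of $U(z^\circ)$.

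The point $\Psi^{-1}(u,y^\circ)$ is within $2\Delta$ of $z^\circ$ and satisfies $\|h\|\le2\Delta\le\mu\sigma/8$. By Step A, $z^*=z^*(u)$ exists, and

$$
\|z^*-z^\circ\|\le2\Delta+4\Delta/\mu\le\epsilon/4.
$$

**Step C: Linear Convergence.** We have $W_u(z)=(2(U(z)-u),h(z))$, so $W_u(z^*)=0$. Step A applied at $z^*$, together with convexity along rays, gives

$$
\|\nabla_yG(u,y)\|\ge\mu\min\{\|y-y^*\|,\sigma/4\}\ge\mu'\|y-y^*\|\qquad\text{for }\|y-y^*\|\le2R.
$$

For $\|z-z^*\|\le2R$, let $\hat z=\Psi^{-1}(u,y)$. Lemma 1 gives $\|z-\hat z\|\le\|W_u(z)\|$. Hence $\|\nabla_yG(u,y)\|=\|h(\hat z)\|\le2\|W_u(z)\|$, and

$$
\|z-z^*\|\le\|z-\hat z\|+2\|y-y^*\|\le5\|W_u(z)\|/\mu'. \tag{8}
$$

The operator $W_u$ is 3-Lipschitz. It is monotone because $g(x,y)-\|x-u\|^2$ is concave in $x$ and convex in $y$. For a monotone $\Lambda$-Lipschitz operator $W$ with a zero $z^*$, an extragradient step of size $a<1/\Lambda$ satisfies (Korpelevich, 1976)

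$$
\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-a^2(1-a^2\Lambda^2)\|W(z_t)\|^2.
$$

Here the coefficient is $1/48$. The iterates stay within $\|z^*\|\le2R$ of $z^*$, so (8) gives

$$
\|z_{t+1}-z^*\|^2\le(1-\mu'^2/1200)\,\|z_t-z^*\|^2.
$$

The choice of $T$ yields $\|z_T-z^*\|\le\mu\xi/8$.

**Step D: Combination.** The point $z_T$ is therefore kept, and it is within $\epsilon$ of $z^\circ$. Some returned point is at least as good as $z_T$ in every objective, which proves coverage. The net has at most $(432R/(\sigma^2\epsilon))^p$ points. Each uses $2T+1$ gradient evaluations, and one more evaluation gives $U(0)$. ∎
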